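# Nearly Tight Relay Bounds for Connectivity-Preserving Swarm Teleoperation Over Switching Trees With Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Operators who steer several robots of a swarm rely on the other robots to keep them connected. This paper bounds, from both sides, the number of such relays when the spanning tree may switch freely. Let $k$ robots in $\mathbb R^n$, $n\ge2$, be commanded unpredictably, at speed at most $v$, through configurations of Steiner length at most $L$. Let the links have range $r$ and withstand all delays up to $\overline T$, and put $\mu=r/(v\overline T)$. A single configuration needs only $O(L/r)$ relays, whereas preserving a fixed tree needs $\Omega(kL/r)$. In the plane, the optimal number is $(L/r)\sqrt{1+k/\mu}$ up to a factor $O(\log\mu)$, and a distributed bounded-force controller for uncertain Euler-Lagrange robots attains this bound. In dimension $n$, the optimum for centralized control is determined up to a factor $O(\log^{n-1}\mu)$. For both types of control, $O(L/r)$ relays suffice exactly when $kv\overline T/r$ is bounded. The results concern deterministic control of point robots in free space, with a common clock and frame, unlimited bandwidth and a chosen initial deployment. They assume that $\mu$ and $L/(kr)$ exceed constants that depend only on $n$.

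## I. Introduction

A teleoperated swarm combines human judgement with the reach of many robots. Since the robots communicate over limited distances, part of that reach must be spent on staying connected. Local connectivity controllers protect selected links, both in autonomous networks [3] and in teleoperated ones [2]. Yang, Shi and Constantinescu [1] protect an initial tree of Euler-Lagrange (EL) robots against an unpredictable operator and time-varying delays. They leave switching spanning trees for future work. Other controllers let links break, through negotiation [4] or by regulating the algebraic connectivity [5], and some account for delays [6], [7]. These works establish that a swarm stays connected. They do not determine how much freedom the best controller could leave to the operators.

That freedom depends on how economically the swarm uses its relays. For stationary terminals, relay placement has constant-factor approximations [8], and swarms can build short networks by local rules [9]. For one moving user and a base station, Tekdas et al. [10], [11] plan the motion and bound the number of robotic routers. For several moving leaders, Krupke et al. [12] let a swarm imitate a Steiner tree. Their simulations with five leaders reach about 30% of the static optimum. Online and kinetic tree problems [13]–[15] also compare an evolving network with the shortest one. There, however, an edge can appear or lengthen without any robots travelling to it.

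This paper asks how many relays allow $k$ informed slaves to follow every command of speed at most $v$ and Steiner length at most $L$. It adopts the robot and link models of [1]. In that link model, delays alone prevent a connected robot from travelling faster than about $r/\overline T$, so relays cannot be brought in at will where the operators need them. The answer is governed by

$$\mu=\frac{r}{v\overline T},\qquad \Gamma(k,\mu)=\max_{1\le d\le n}\frac{k^{1-1/d}}{\mu^{(d-1)/2}},\qquad \Lambda=\log_2\big(2+\min\{\mu,k/\mu\}\big).$$

Consider point robots in free space, with a common clock and frame, unlimited bandwidth and a chosen initial deployment. Let $\mu$ and $L/(kr)$ exceed dimensional constants. Then the least number $N^*$ of relays over all deterministic causal controllers satisfies

$$c\,\frac Lr\,\frac{\Gamma(k,\mu)}{\Lambda^{n-1}}\le N^*\le C\,\frac Lr\,\Gamma(k,\mu),\tag{1}$$

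where $c$ and $C$ depend only on $n$. In the plane, $\Gamma=\max\{1,\sqrt{k/\mu}\}$. In three dimensions, a third regime $\Gamma=k^{2/3}/\mu$ begins at $k=\mu^3$.

Under these assumptions, the paper makes three contributions:

1. It proves the lower bound in (1), even for controllers with unlimited force and instantaneous global information.
2. It designs a distributed controller with $O\big((L/r)(1+k/\mu)^{1-1/n}\big)$ relays. This number is optimal up to $O(\Lambda)$ in the plane, and up to a constant in every dimension when $\mu$ is fixed. The swarm stays connected even if the commands exceed the length $L$.
3. It attains the upper bound in (1) in every dimension with a centralized controller.

Several ingredients are borrowed. Virtual points come from [2], and sliding variables from [17] and [1]. Adversaries that refine a configuration scale by scale appear in [13], [14]. The exponent $1-1/n$ is the classical one for networks through $k$ points in a cube [16]. Alternating two teams is the familiar make-before-break device.

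## II. Problem Formulation

Consider $k$ informed slaves, indexed by $a=1,\dots,k$, and $N$ relay slaves. Every slave $i$ has a position $x_i\in\mathbb R^n$ and the dynamics

$$M_i(x_i)\ddot x_i+C_i(x_i,\dot x_i)\dot x_i=u_i+f_i.\tag{2}$$

Here $u_i$ is the control and $f_i$ is the operator's force, which is zero for relays. The matrices are smooth and have the usual properties, with known bounds:

- **P.1** $M_i$ is symmetric and $\lambda_1I\preceq M_i\preceq\lambda_2I$, with $\lambda_1>0$.
- **P.2** $\dot M_i-2C_i$ is skew-symmetric.
- **P.3** $\|C_i(x,y)z\|\le\bar c\,\|y\|\|z\|$.

Following [1], the link $(i,j)$ exists at time $t$ when $\|x_i(t)-x_j(t-T_{ji}(t))\|<r$ and $\|x_j(t)-x_i(t-T_{ij}(t))\|<r$. Call the link *secure* at time $t$ if it exists for all values of the delays in $[0,\overline T]$:

$$\|x_i(t)-x_j(t-\delta)\|<r\quad\text{and}\quad\|x_j(t)-x_i(t-\delta)\|<r\qquad\forall\delta\in[0,\overline T].\tag{3}$$

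This is the property that [1] maintains on its tree. Let $\mathcal G(t)$ be the graph of secure links on all $k+N$ slaves. It is connected exactly when no admissible values of the delays disconnect the swarm at time $t$.

The operators' forces define commanded positions through a prescribed damping $D>0$:

$$q_a(t)=\frac1D\int_0^tf_a(t')\,dt'\quad(t\ge0),\qquad q_a(t)=0\quad(t<0).$$

The *Steiner length* $\ell(q)$ is the least length of a connected finite union of segments that contains $q_1,\dots,q_k$. It is continuous in $q$. The following standard fact will be used repeatedly.

- **L.1** A connected finite union of segments of length $\ell$ is covered by a closed walk of length at most $2\ell$. In particular, a minimum spanning tree of $q$ has length at most $2\ell(q)$.

Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and may change from line to line.

**Assumption 1.** The forces are measurable and $\|f_a\|\le\bar f$. Thus the commands have speed at most $v=\bar f/D$.

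**Assumption 2.** The delays take arbitrary values in $[0,\overline T]$. When the link $(i,j)$ exists at time $t$, slave $i$ receives all data that slave $j$ held at time $t-T_{ji}(t)$. The slaves share a clock and a coordinate frame.

**Assumption 3.** All slaves are at rest for $t\le0$. The informed slaves start at the origin, and the designer places the relays.

**Assumption 4.** The parameters satisfy $n\ge2$, $k\ge2$, $\mu\ge\mu_0$ and $L\ge C_0kr$. Here $C_0=48\sqrt n\,2^n$, and $\mu_0$ is a sufficiently large constant that depends only on $n$.

All controllers are deterministic and causal. A *centralized* controller may use the present and past of all states and forces without delay. Under a *distributed* controller, each slave uses only its index, the design parameters, the clock, its own state and force, and the data that it has received.

**Problem 1.** Under Assumptions 1–4, find a controller with as few relays as possible such that, for all forces and delays:

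1. $\mathcal G(t)$ is connected for all $t\ge0$.
2. If $\ell(q(t'))\le L$ for all $t'\le t$, then $\|x_a(t)-q_a(t)\|\le r$ for all $a$.

Let $N^*$ and $N^*_{\rm dist}\ge N^*$ be the least numbers of relays for centralized and distributed controllers, respectively.

**Remark 1.** Connecting a motionless configuration of Steiner length $L$ takes at least $L/r-k$ relays, and $4L/r+1$ relays suffice by L.1. Hence $N^*r/L$ measures the cost of motion. The second objective replaces the synchronization objectives of [1], because several operators may want their slaves apart. As in [1], collisions and obstacles are not modelled.

## III. Main Results

This section begins with basic consequences of the link model. It then constructs commands that force many relays, presents the distributed controller, and closes with a recursive design for higher dimensions.

### A. Mobility Under Delays

The first result shows what is lost by preserving one tree.

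**Proposition 1.** If a solution of Problem 1 keeps the same spanning tree in $\mathcal G(t)$ for all times and commands, then $N\ge kL/(4r)$.

*Proof.* Move one commanded position a distance $L$ and leave the others at the origin. The second objective shows that any two informed slaves are at least $L/r-2$ edges apart in the tree. A closed walk that uses each tree edge twice visits all informed slaves. Therefore $2(N+k-1)\ge k(L/r-2)$, and $L\ge8r$ gives the claim. ∎

Switching the tree lets relays be reused, but delays limit how quickly they can be moved.

**Lemma 1.** If $\mathcal G(t)$ is always connected, then every slave satisfies

$$\|x_i(t')-x_i(t)\|\le2r\big\lceil(t'-t)/\overline T\big\rceil,\qquad0\le t\le t'.$$

*Proof.* At each time $t\ge0$, slave $i$ has a neighbour $j$. By (3), both $x_i(t)$ and $x_i(t-\delta)$ are within $r$ of $x_j(t)$ for $\delta\in[0,\overline T]$. Apply this to consecutive intervals of length at most $\overline T$. ∎

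Conversely, speeds of this order are attainable. Put $V=r/(8\overline T)=\mu v/8$. A *reference* for slave $i$ is a $V$-Lipschitz curve $y_i$ that equals $x_i$ for $t\le0$. Both designs below track their references by

$$u_i=-Kw_i,\qquad w_i=\dot x_i+\sigma(x_i-y_i),\tag{4}$$

where

$$\sigma=\frac4{\overline T},\qquad F=\bar f+4\sigma\lambda_2V+6\bar cV^2,\qquad K=\frac{2F}V\sqrt{\frac{\lambda_2}{\lambda_1}}.$$

Call two slaves *close* at time $t$ if $\|y_i(t)-y_j(t)\|\le r/2$.

**Lemma 2.** Under (4), $\|x_i-y_i\|\le r/16$ and $\|u_i\|\le F\sqrt{\lambda_2/\lambda_1}$. If two slaves are close at time $t\ge0$, then their link is secure on $[t,t+\overline T]$. At time $t+\overline T$, each holds all data that the other held at time $t$.

*Proof.* Drop the index and put $e=x-y$. Then

$$\dot e=-\sigma e+w-\dot y,\qquad M\dot w+Cw=-Kw+f+\sigma(M\dot e+Ce),$$

where $M$ and $C$ are the matrices in (2), and $e(0)=w(0)=0$. As long as $\|w\|\le V$, the first equation gives $\|e\|\le2V/\sigma=r/16$. Hence $\|\dot x\|\le3V$ and $\|\dot e\|\le4V$. By P.1–P.3, the energy $E=\frac12w^{\mathsf T}Mw$ then satisfies

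$$\dot E\le-K\|w\|^2+F\|w\|.$$

It follows that $E\le\lambda_2F^2/(2K^2)$, so $\|w\|\le V/2$. Thus $\|w\|$ never reaches $V$, and both bounds hold for all time.

For a close pair, $t'\in[t,t+\overline T]$ and $\delta\in[0,\overline T]$,

$$\|x_i(t')-x_j(t'-\delta)\|\le\frac r2+2V\overline T+\frac{2r}{16}=\frac{7r}8,$$

and likewise with $i$ and $j$ exchanged. The data received at time $t+\overline T$ were sent no earlier than $t$. ∎

An *$h$-cube* is a closed cell of the grid $h\mathbb Z^n$.

**Lemma 3.** Let $\mathcal T$ be a connected finite union of segments of length at most $2L$, and let $0<h\le L$. At most $CL/h$ $h$-cubes are within sup-norm distance $2h$ of $\mathcal T$.

*Proof.* Cut the walk of L.1 into at most $5L/h$ pieces of length at most $h$. The sup-norm $2h$-neighbourhood of a piece lies in a box of side $5h$, which meets at most $7^n$ $h$-cubes. ∎

### B. Lower Bound for Causal Controllers

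The commands constructed here spread the informed slaves through a hierarchy of cubes. They refine the configuration only inside one cube, the *target*. Once the relays can no longer cross between its children in the remaining time, the target passes to the child with the fewest relays nearby. The refinement must therefore run several levels ahead of the target. To keep its length below $L$, the coordinates start to branch one after another.

Put $\nu=\lceil\log_2(5n\mu)\rceil$, and let $\gamma\ge1$ be the least integer such that

$$2^{\gamma-1}\ge\min\{n(\nu+2\gamma+4),\ \log_2(k/\mu)\}.$$

Set $\beta=\nu+\gamma$ and $b=\nu+2\gamma$. Minimality gives $2^\gamma\le C\Lambda$, and hence

$$2^b\le C\mu\Lambda^2.\tag{5}$$

For $l\ge0$, define

$$n_l=\min\{n,1+\lfloor l/b\rfloor\},\qquad\beta_l=\beta+\Big\lfloor\frac{(l-nb)_+}{2n}\Big\rfloor,\qquad m_l=(l-\beta_l)_+.$$

These will be the number of branching coordinates, the lead of the refinement, and the level of the target. Note that $m_0=0$ and $m_l-m_{l-1}\in\{0,1\}$.

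Let $J\ge1$ be the largest integer with $k'=2^{n_0+\dots+n_{J-1}}\le k$. Then $k'>2^{-n}k$ and $2^J\le k$. In particular $J-\beta\le\log_2(k/\mu)$, so

$$\min\{n(b+4),\ (J-\beta)_+\}\le2^{\gamma-1}.\tag{6}$$

Define relative gaps and side lengths by

$$\epsilon_l=\begin{cases}2^{\nu-\beta_l},&l<J-\beta,\\0,&\text{otherwise,}\end{cases}\qquad s_0=\frac L{\sqrt n\,2^{n+1}},\qquad s_{l+1}=\frac{1-\epsilon_l}2\,s_l.$$

Each gap is at most $2^{-\gamma}$, and $\sum_{l\ge0}2^{\nu-\beta_l}=2^{-\gamma}n(b+4)$. Thus (6) gives $\sum_l\epsilon_l\le1/2$. With Assumption 4, it follows that

$$2^{-l-1}s_0\le s_l\le2^{-l}s_0,\qquad s_J\ge\frac{s_0}{2k}\ge12r.\tag{7}$$

The level-$0$ cube has side $s_0$ and is centred at the origin. A level-$l$ cube has $2^{n_l}$ children of side $s_{l+1}$. Their centres differ from its centre by $\pm(s_l-s_{l+1})/2$ in each of the first $n_l$ coordinates, and agree with it in the others. The children lie in their parent, have disjoint interiors, and are at least $\epsilon_ls_l$ apart. Assign the informed slaves to the $k'$ cubes of level $J$, at least one to each. A slave also belongs to all ancestors of its cube.

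The commands consist of stages $l=0,\dots,J-1$. Stage $l$ begins at time $t_l$, with $t_0=0$, and lasts $\sqrt n\,s_l/(2v)$. Its target $Q_l$ has level $m_l$, and is either $Q_{l-1}$ or a child of $Q_{l-1}$. During the stage, the command of each slave that belongs to $Q_l$ moves uniformly from the centre of its level-$l$ cube to the centre of its level-$(l+1)$ cube. All other commands stand still. No speed exceeds $v$.

**Lemma 4.** For every choice of targets, the commands trace a connected union of segments of total length at most $L$. In particular, $\ell(q(t))\le L$ at all times.

*Proof.* The trace is connected because all commands start at the origin. Stage $l$ adds $2^{A_l}$ segments, each of length at most $\sqrt n\,2^{-l-1}s_0$, where

$$A_l=n_{m_l}+\dots+n_l.$$

This sum has at most $\beta_l+1$ terms.

For $l<b$, all segments lie on the first axis and inside the level-$0$ cube. Their union has length at most $s_0$.

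For $b\le l\le nb$, put $d=n_l\ge2$. Each of the first $d-1$ coordinates contributes at most $\beta+1$ to $A_l$. Coordinate $d$ branches only from level $(d-1)b$ on. Therefore

$$A_l\le(d-1)(\beta+1)+l-(d-1)b+1\le l+n-\gamma.$$

By (6), there are at most $2^{\gamma-1}$ such stages. Together they add at most $\sqrt n\,2^{n-2}s_0$.

For $l>nb$,

$$A_l\le n(\beta_l+1)\le l+n-(l-nb)/2.$$

These stages add at most $\sqrt n\,2^{n-1}s_0\sum_{j\ge1}2^{-j/2}\le5\sqrt n\,2^{n-2}s_0$. The three contributions total at most $\sqrt n\,2^{n+1}s_0=L$. ∎

**Theorem 1.** Under Assumptions 1–4, every solution of Problem 1, centralized or distributed, has

$$N\ge c\,\frac Lr\,\Gamma(k,\mu\Lambda^2)\ge c\,\frac Lr\,\frac{\Gamma(k,\mu)}{\Lambda^{n-1}}.$$

*Proof.* Fix the controller and any admissible delays. By causality, $Q_l$ may be chosen after inspecting the positions at time $t_l$. By Lemma 4, the informed slaves stay within $r$ of their commands for every such choice.

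Put $R_l=4\sqrt n\,\mu s_l$. Each stage lasts at least $\overline T$, by (7). Lemma 1 therefore bounds the displacement of a relay over stage $l$ by

$$\frac{4r}{\overline T}\cdot\frac{\sqrt n\,s_l}{2v}=\frac{R_l}2.$$

Let $N_l$ count the relays within distance $R_l$ of $Q_l$ at time $t_l$. Since $R_l\le R_{l-1}/2$, at most $N_{l-1}$ relays are within $R_l$ of $Q_{l-1}$ at time $t_l$. Hence $N_l\le N_{l-1}$ when the target does not change.

Suppose that the target passes from level $m$ to level $m+1$ at time $t_l$. Then $l=m+1+\beta_l$, so $m<J-\beta$. The children of $Q_{l-1}$ are separated by at least

$$\epsilon_ms_m\ge2^{\nu-\beta_m}2^{\beta_l+1}s_l\ge10n\mu s_l>2R_l.$$

Their $R_l$-neighbourhoods are thus disjoint, and some child $Q_l$ has $N_l\le2^{-n_m}N_{l-1}$. Choose that child.

Now put $m=m_{J-1}$. At the end $t_J$ of the last stage, the final target contains at most

$$2^{-(n_0+\dots+n_{m-1})}N\tag{8}$$

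relays. It also contains $2^{n_m+\dots+n_{J-1}}$ cubes of level $J$.

Let $z$ be the centre of one of these cubes. At time $t_J$, every commanded position either equals $z$ or is at least $s_J/2$ away from it, and both cases occur. Hence every informed slave is either within $r$ of $z$ or at least $s_J/2-r$ away. A path in $\mathcal G(t_J)$ joins the two groups in steps shorter than $r$. It visits each shell $ir<\|x-z\|\le(i+1)r$ with integer $1\le i<s_J/(2r)-2$, and its vertices in these shells are relays. By (7), the interior of the cube contains at least $s_J/(2r)-3\ge s_J/(4r)$ relays. Comparison with (8) gives

$$N\ge\frac{k's_J}{4r}\ge c\,\frac Lr\,k\,2^{-J}.\tag{9}$$

Finally, for each $d\in\{1,\dots,n\}$,

$$\log_2k\ge\sum_{l<J}n_l=\sum_{i=0}^{n-1}(J-ib)_+\ge dJ-\frac{d(d-1)}2\,b.$$

Thus $2^{-J}\ge k^{-1/d}2^{-b(d-1)/2}$. Substituting this and (5) into (9), and maximizing over $d$, completes the proof. ∎

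**Remark 2.** Each command used in this proof could be served by $4L/r+1$ motionless relays if it were known in advance: place them along its trace and apply Lemma 2. On these commands, the extra relays are therefore due to unpredictability. This quantifies the distinction that [1] draws between teleoperated and leader-follower swarms.

**Remark 3.** The proof uses the delays only through Lemma 1. It applies equally to delay-free swarms whose relays have speed at most $\mu v$. Consequently, in the point-robot version of the setting of [12], no deterministic strategy guarantees a constant fraction of the static optimum as the number of leaders grows at a fixed speed ratio.

### C. Distributed Control Over Switching Trees

The controller gives the relays two roles. Two *teams* take turns occupying a lattice around recently reported positions of the informed slaves. *Escorts* attach each informed slave to a nearby lattice node. The lattice region is wide enough to tolerate reports that have crossed the whole swarm, while the escorts need only local data.

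Let $C_2$ be a dimensional constant, fixed below, and put

$$\tau=\frac{C_2L\overline T}r,\qquad h=\max\Big\{12v\tau,\frac Lk\Big\},\qquad\kappa=\Big\lceil\Big(\frac k\mu\Big)^{1/n}\Big\rceil,\qquad s=\frac h\kappa.\tag{10}$$

For $\mu_0\ge12C_2$,

$$r\le s\le h\le L.$$

Indeed, $12v\tau=12C_2L/\mu\le L$. If $\kappa=1$, then $s\ge L/k$. Otherwise $\kappa\le2k/\mu$ and $s\ge6C_2L/k$. Points of $s\mathbb Z^n$ are called *nodes*.

**Scaffolds.** Let $\xi=(\xi_1,\dots,\xi_k)$ have a minimum spanning tree $\mathcal T$ of length at most $2L$. Take the $h$-cubes within sup-norm distance $h$ of $\mathcal T$. Divide every edge of the lattice $s\mathbb Z^n$ in these cubes into $\lceil2s/r\rceil$ equal pieces. The endpoints of the pieces are the *sites* of the scaffold $\Sigma(\xi)$.

The scaffold contains every node within sup-norm distance $h$ of some $\xi_a$. By Lemma 3,

$$|\Sigma(\xi)|\le C\,\frac Lh\,\kappa^n\,\frac sr=C\,\frac Lr\,\kappa^{n-1}.\tag{11}$$

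Two sites in one cube are joined by at most $3(n+1)h/r$ steps of length at most $r/2$. The cubes have a connected union, and intersecting cubes share a corner. Lemma 3 therefore joins any two sites by at most $C_1L/r$ such steps, where $C_1\ge1$ depends only on $n$. Set $C_2=8C_1+20n$.

**Virtual points.** Epoch $j$ is the interval $[j\tau,(j+1)\tau]$. Each informed slave uses a virtual point $p_a$ as its reference, with $p_a=0$ for $t\le0$. Each epoch has centres $\xi^j=(\xi^j_1,\dots,\xi^j_k)$, with $\xi^j=0$ for $j\le0$. For $j\ge1$,

$$\xi^j=\begin{cases}p((j-1)\tau),&\text{if its minimum spanning tree has length at most }2L,\\\xi^{j-1},&\text{otherwise.}\end{cases}\tag{12}$$

During epoch $j$,

$$\dot p_a=\chi_a\frac{f_a}D+(1-\chi_a)\,v\,\frac{\xi_a^j-p_a}{\|\xi_a^j-p_a\|},\tag{13}$$

where $\chi_a$ is $3-\|p_a-\xi_a^j\|/(v\tau)$ clipped to $[0,1]$. The second term is taken as zero when $\chi_a=1$. The right side is Lipschitz in $p_a$ and has norm at most $v$.

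**Lemma 5.** For all $a$ and $j$, and all $t$ in epoch $j$,

$$\|p_a(t)-\xi_a^j\|\le3v\tau,\qquad\|\xi_a^j-\xi_a^{j-1}\|\le3v\tau.$$

Moreover, $p=q$ for as long as the commands have had Steiner length at most $L$.

*Proof.* At time $j\tau$, a renewed centre is within $v\tau$ of $p_a$, and a retained centre is within $3v\tau$ by induction. At distances of $3v\tau$ or more, (13) points towards the centre. This proves the first bound. Applied at time $(j-1)\tau$, it also gives the second.

Suppose that $p=q$ up to time $j\tau$ and that $\ell(q((j-1)\tau))\le L$. By L.1, $\xi^j=q((j-1)\tau)$. Then $q_a$ stays within $2v\tau$ of $\xi^j_a$ during epoch $j$, where $\chi_a=1$. Hence $q_a$ solves (13), and uniqueness completes the induction. ∎

**Teams.** Each team has enough members to fill any scaffold, by (11). A fixed rule breaks all ties and assigns members to sites, with surplus members sharing sites. Both teams start on $\Sigma(0)$.

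During epoch $j$, the references of one team stand on $\Sigma(\xi^{j-1})$. Those of the other team move from $\Sigma(\xi^{j-2})$ to $\Sigma(\xi^j)$. To describe the move, let the *pivot* be a node nearest to $\xi_1^{j-1}$. By Lemma 5 and $s/2+3v\tau\le h$, it belongs to all three scaffolds. In the first half of the epoch, each moving reference travels uniformly to the pivot. In the second half, it travels uniformly to its new site.

Both motions are homotheties of a scaffold about the pivot, with ratio at most one. The moving team therefore remains connected through close pairs and always has a member at the pivot. A scaffold has diameter at most $C_1L/2$, so the speeds are at most $C_1L/\tau\le V$.

**Escorts.** Let $\phi$ be the $2s$-periodic triangle wave with $\phi(z)=-z$ on $[-s/2,s/2]$ and $\phi(z)=z-s$ on $[s/2,3s/2]$. For $\alpha\in\{0,1\}^n$ and $P\in\mathbb R^n$, put

$$g_\alpha(P)=\big(\phi(P_1-\alpha_1s),\dots,\phi(P_n-\alpha_ns)\big).$$

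This map is $1$-Lipschitz and has norm at most $\sqrt n\,s/2$. If $z$ is a node nearest to $P$ and $\alpha\equiv z/s\pmod2$, then

$$P+g_\alpha(P)=z.\tag{14}$$

For each $\alpha$, informed slave $a$ has a chain of $H=\lceil2\sqrt n\,s/r\rceil$ escorts, with references

$$y_{a,\alpha,l}(t)=p_a(t-2l\overline T)+\frac lH\,g_\alpha\big(p_a(t-2l\overline T)\big),\qquad l=1,\dots,H.\tag{15}$$

The index $l=0$ gives the informed slave itself, and $l=H$ gives the *tip* of the chain. These references have speed at most $2v\le V$. Consecutive members are always close, because their references differ by at most

$$4v\overline T+\frac{\sqrt n\,s}{2H}\le\frac{4r}\mu+\frac r4\le\frac r2.$$

**Theorem 2.** Under Assumptions 1–4, the control (4) with these references is distributed and solves Problem 1 with

$$N\le C\,\frac Lr\Big(1+\frac k\mu\Big)^{1-1/n}.$$

Its gains $K$ and $\sigma$, and its force bound $F\sqrt{\lambda_2/\lambda_1}$, are independent of $k$, $N$ and $L$.

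*Proof.* The references are defined causally from the forces alone. The proof first shows that they are connected through close pairs, and then that each slave can compute its reference in time.

Let $t$ lie in epoch $j$, and put $P=p_a(t-2H\overline T)$. Since $H\le3\sqrt n\,L/r$, the time $t-2H\overline T$ lies in epoch $j$ or $j-1$. Lemma 5 gives

$$\|P-\xi_a^{j-1}\|\le6v\tau\le h/2.$$

A node nearest to $P$ therefore belongs to $\Sigma(\xi^{j-1})$. By (14), the reference of one tip of slave $a$ is at that node. Thus every informed slave, with all its escorts, is attached to the standing team. The moving team is attached at the pivot. Hence the graph of close pairs is always connected.

Suppose that all slaves have applied (4) with the correct references up to time $t$. Lemma 2 then holds up to time $t$, so data cross a close pair in time $\overline T$ whenever the crossing ends by time $t$. It suffices to show that all remote data needed on $[t,t+\overline T]$ have arrived by time $t$.

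Escort $l$ needs $p_a$ up to time $t+\overline T-2l\overline T\le t-l\overline T$. These values have had time to make the $l$ hops along its chain.

Informed slaves and team members need the report $p_a(j\tau)$ from time $(j+1)\tau$ on, in order to evaluate (12). Starting at time $j\tau$, the report reaches all tips of slave $a$ in $H$ hops. One of these tips is then close to the standing team, so that whole team has the report after at most $1+C_1L/r$ further hops. From there, the report reaches:

- the contracting team in at most $1+C_1L/r$ hops, through the pivot;
- each informed slave in $1+H$ hops, through whichever of its tips is attached at that moment.

Either route takes at most

$$2H+2+2C_1L/r\le C_2L/(2r)$$

hops in total. It is therefore completed in the first half of the epoch, during which all the pairs used within and between the teams remain close. Since $\tau/2\ge\overline T$, the report arrives at least $\overline T$ before it is needed.

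Induction in steps of $\overline T$ shows that the control is distributed. Lemma 2 now gives the first objective, and Lemmas 2 and 5 give the second.

It remains to count the relays. The teams have at most $C\kappa^{n-1}L/r$ members. There are $2^nkH\le Cks/r$ escorts. Since $k/\mu\le\kappa^n$, (10) gives $ks\le C\kappa^{n-1}L$. Finally, $\kappa^{n-1}\le C(1+k/\mu)^{1-1/n}$. ∎

**Remark 4.** When the operators ask for too much length, (12) retains the last accepted centres and (13) holds the virtual points near them. Renewal resumes once a reported configuration passes the test in (12) again. The first objective thus needs no cooperation from the operators.

### D. Recursive Control in Higher Dimensions

For $n=2$, Theorem 2 already gives the upper bound in (1). For $n\ge3$, filling entire cubes with a lattice can be wasteful, because a network of length $L$ visits only a small part of each cube. A centralized controller can exploit this by alternating teams inside the cubes as well.

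Let $p$ follow $q$ until $\ell(q)$ first exceeds $L$, and stand still afterwards. Then $p$ has speed at most $v$, and $\ell(p)\le L$ at all times. The informed slaves use $p$ as their references. Fix a mesh $s\ge r$, to be chosen later, and use the escorts (15) without the lags $2l\overline T$. Call a node *demanded* if it is within sup-norm distance $s/2$ of some $p_a(t)$. By (14) and Lemma 2, it suffices that the other references occupy all demanded nodes and remain connected through close pairs.

For a multiple $h$ of $s$, put $\theta(h)=3\sqrt n\,h/V$. An *$h$-crew* is a group of relays with a causal strategy of the following kind. Its references can be released, at any time, from the lowest corner $o$ of any $h$-cube $Q$. From then on:

- they stay in $Q$ and have speed at most $V$;
- they remain connected through close pairs, with one of them at $o$;
- after time $\theta(h)$ has elapsed, they always occupy every demanded node in $Q$.

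Put $\omega=\lfloor\mu/(336\sqrt n)\rfloor$, and take $\mu_0$ large enough that $\omega\ge3$.

**Lemma 6.** Let $h\le L$ be a multiple of $s$.

(a) There is an $h$-crew with at most $C(h/s)^ns/r$ members.

Suppose further that there is an $h$-crew with at most $Z$ members, where $Z\ge h/r$.

(b) If $\omega h\le L$, there is an $\omega h$-crew with at most $CZL/h$ members.

(c) If $\omega h\ge L$, at most $CZL/h$ references can occupy all demanded nodes and remain connected through close pairs for all $t\ge0$.

*Proof.* (a) Expand by a homothety from $o$ to the subdivided lattice edges of $Q$, and stay there.

(b) Let $Q$ be an $\omega h$-cube. Two teams alternate in rounds of length $\theta(\omega h)$, each preparing in one round and serving in the next. When its preparation begins, a team selects the $h$-cubes in $Q$ that are within sup-norm distance $2h$ of some $p_a$. By Lemma 3, there are at most $CL/h$ of them. Over two rounds, each $p_a$ moves at most

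$$2v\,\theta(\omega h)=48\sqrt n\,\omega h/\mu\le h.$$

The selected cubes therefore contain every node of $Q$ that is demanded while the team serves.

Join the lowest corner of each selected cube to a shortest network through $p$ by a segment of length at most $3\sqrt n\,h$. Project the result onto $Q$, which fixes these corners and does not increase length. Then join it to $o$. This gives a connected network in $Q$ of length at most $CL$. By L.1, at most $CL/r$ references on it connect $o$ and all these corners through close pairs. The team consists of that many connecting relays and of $\lceil CL/h\rceil$ $h$-crews.

Preparation has three phases, each of length $\sqrt n\,\omega h/V$:

1. The team contracts its current references to $o$ by a homothety.
2. It expands by a homothety to the new network, with one gathered crew at each selected corner. Unused members stay at $o$.
3. It releases these crews. They are ready by the end of the phase, because $\omega\ge3$.

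The crews keep running through the service round. The homotheties stay in $Q$, preserve close pairs and have speed at most $V$. Both teams always have a member at $o$. They therefore form an $\omega h$-crew, of size at most $CL/r+CZL/h\le CZL/h$.

(c) Use the same construction in all of $\mathbb R^n$, without projection and with rounds of length $\theta(7L)$. Over two rounds, each $p_a$ moves at most $336\sqrt n\,L/\mu\le L/\omega\le h$.

Let round $j$ begin at time $t_j$. In place of $o$, include the three points $p_1(t_j)$, $p_1(t_{j-1})$ and $p_1(t_{j-2})$ among the occupied points of the network prepared in that round. Take $p_1(t_{j-2})$ as the centre of both homotheties. This point is occupied in the old, the serving and the new configurations, so the teams stay attached.

Each deployed configuration has diameter at most $L+6\sqrt n\,h\le7\sqrt n\,L$. Phases of length $7\sqrt n\,L/V$ therefore suffice for the homotheties and for the crews to become ready. To initialize, run the schedule virtually for two rounds with $p\equiv0$, and place the relays at the resulting references. ∎

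**Theorem 3.** Under Assumptions 1–4, a centralized controller solves Problem 1 with $N\le C\,\Gamma(k,\mu)L/r$.

*Proof.* Let $d$ be the least integer in $\{1,\dots,n-1\}$ with $k\le\omega^{d(d+1)/2}$, and let $d=n$ if there is none. Then $k\ge\omega^{d(d-1)/2}$. Choose

$$s=L\,k^{-1/d}\,\omega^{-(d-1)/2},$$

so that $r\le L/k\le s\le L\omega^{1-d}$.

If $d<n$, then also $s\ge L\omega^{-d}$. Start from Lemma 6(a) with $h=s$. Applying part (b) $d-1$ times reaches the side $\omega^{d-1}s\in[L/\omega,L]$, where part (c) applies. The number of relays used is at most

$$C\,\frac sr\prod_{j=0}^{d-1}\frac L{\omega^js}=C\,\frac sr\Big(\frac Ls\Big)^d\omega^{-d(d-1)/2}=C\,\frac{ks}r.$$

If $d=n$, start from a multiple $h$ of $s$ in $[L\omega^{1-n},2L\omega^{1-n}]$. Apply part (b) $n-2$ times and then part (c). The number of relays used is at most

$$C\,\frac sr\Big(\frac hs\Big)^n\prod_{j=0}^{n-2}\frac L{\omega^jh}\le C\,\frac sr\Big(\frac Ls\Big)^n\omega^{-n(n-1)/2}=C\,\frac{ks}r.$$

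In both cases the escorts add at most $Cks/r$ relays. Since $\omega\ge c\mu$, the bound $ks\le CL\,\Gamma(k,\mu)$ completes the proof. ∎

Theorems 1 and 3 prove (1). Theorems 1 and 2 give the following consequences for both types of control.

**Corollary 1.** Under Assumptions 1–4, let $\widehat N$ be either $N^*$ or $N^*_{\rm dist}$.

1. For $n=2$,
$$\frac c\Lambda\,\frac Lr\sqrt{1+\frac{kv\overline T}r}\le\widehat N\le C\,\frac Lr\sqrt{1+\frac{kv\overline T}r}.$$
2. For fixed $n$, the ratio $\widehat Nr/L$ is bounded over a family of problems if and only if $kv\overline T/r$ is bounded over that family.
3. For fixed $n$ and $\mu$, $\widehat N=\Theta(k^{1-1/n}L/r)$.

*Proof.* Theorem 2 gives all upper bounds. In Theorem 1, the terms $d=1,2$ give the first lower bound, and the term $d=n$ gives the third. In every dimension, the term $d=2$ yields

$$\frac{\widehat Nr}L\ge c\,\frac{\sqrt{k/\mu}}{\log_2(2+k/\mu)},$$

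which tends to infinity with $k/\mu=kv\overline T/r$. ∎

## IV. Conclusions

This paper has related the size of a teleoperated swarm to the reach and speed that it can offer its operators, under Assumptions 1–4. A fixed tree costs a factor of order at least $k$ over the static optimum. In the plane, switching trees reduce this factor to $\sqrt{1+kv\overline T/r}$ under distributed control, and no deterministic causal controller improves on it by more than a factor $O(\log\mu)$. In every dimension $n\ge2$, the static order $L/r$ is attainable exactly when the operators move at speed $O(r/(k\overline T))$.

Two gaps remain. The logarithmic factor in (1) is unresolved, and for $n\ge3$ the nearly optimal dependence on $\mu$ is attained only with centralized information. The constants, including $\mu_0$, are large and have not been optimized, and the controllers have not been tested experimentally. Collisions, obstacles and limited bandwidth are left for further study.
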